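# EXACT WEIGHT CONDITIONS FOR TAIL PROCESSES OF β-MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weights $q$ for which the weighted tail empirical process of a stationary β-mixing sequence converges to its Gaussian limit. Under block conditions on mixing and covariances, and moment bounds on the number of exceedances per block, two integral tests suffice. One is the test of Chibisov and O'Reilly. The other involves the block length and the integrability of the cluster size. If the mean number of exceedances per block is bounded, the first test is necessary for each sequence in the class. Under regularity conditions on the thresholds, block lengths and moment function, the second is necessary for convergence throughout the class. Thus the classical test alone does not suffice under dependence, whereas an $L^2\log L$ bound on the cluster size admits every weight with $q^2(x)/(x\log\log(1/x))\to\infty$. We also treat tail quantile functions and solutions of stochastic difference equations.

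*Key words and phrases.* β-mixing, Chibisov–O'Reilly test, clusters of extremes, stochastic difference equation, tail empirical process, tail empirical quantile function.

## 1. Introduction.

Estimates of flood levels or of large financial losses rest on the few largest observations of a time series. Many such estimators are functionals of the tail empirical quantile function and are sensitive to the very top of the sample. Their analysis therefore calls for limit theorems in weighted supremum norms. The smaller the admissible weight, the more functionals can be treated.

Let $(U_i)_{i\in\mathbb N}$ be a stationary sequence of uniform random variables with mixing coefficients
$$\beta(d):=\sup_{m}E\sup_{A\in\sigma(U_i,\,i>m+d)}\big|P(A\mid U_1,\dots,U_m)-P(A)\big|\longrightarrow0 .$$
For $v_n\in(0,1)$ with $v_n\to0$ and $k_n:=nv_n\to\infty$, the tail empirical process is
$$e_n(x):=k_n^{-1/2}\sum_{i=1}^n\big(1_{\{1-U_i\le v_nx\}}-v_nx\big),\qquad x\in[0,1].$$
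Under suitable conditions it converges to a Gaussian process $e$. We ask for which $q$
$$e_n/q\longrightarrow e/q\quad\text{weakly in }D[0,1],\tag{1.1}$$
where both sides are set equal to $0$ at the origin. A *weight* will be a nondecreasing, right-continuous function $q:(0,1]\to(0,\infty)$.

For independent observations the answer is the test of Chibisov (1964) and O'Reilly (1974):
$$\int_0^1\exp\big(-c\,q^2(x)/x\big)\frac{dx}{x}<\infty\qquad\forall\,c>0.\tag{Q1}$$
See Csörgő, Csörgő, Horváth and Mason (1986) and, for tail processes, Einmahl (1992).

For β-mixing sequences the basic results are Theorems 2.2 and 2.3 of Drees (2000). They build on work of Rootzén, published as Rootzén (2009), and of Shao and Yu (1996). They concern $q(x)=x^\nu|\log x|^\mu$ and use blocks of length $l_n$ with $n\beta(l_n)/l_n\to0$ and $l_n\log^2k_n=o(k_n^{1/2})$. Drees (2003) works with a weight of order $(x|\log x|)^{1/2}$ under a summability condition on joint exceedance probabilities. Drees and Rootzén (2010) and Kulik, Soulier and Wintenberger (2019) treat general classes of functionals, and Jennessen and Bücher (2024) a weighted sequential process for heteroscedastic series. For the ordinary empirical process under geometric strong mixing, Dedecker, Kroll, Merlevède and Wendler (2026) admit weights with $1/q\in L^p$, $p>2$. To our knowledge, no earlier result identifies the admissible weights for tail processes in the β-mixing framework.

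We show that dependence brings in a second test. If only the variance of the block counts is controlled and $l_n=o(k_n^{1/2})$, it reads
$$\int_{1/k_n}^{l_n^2/k_n}\frac{dx}{q^2(x)}\longrightarrow0 .$$
Up to a constant, this integral is the expected number of clusters which, without violating the variance bound, can each produce a jump of order one in $e_n/q$. Under conditions (A1)–(A4) below, the two tests imply (1.1). For regular sequences $v_n$ and $l_n$, neither can be weakened. The table compares the resulting conditions with the earlier ones.

| Moment assumption | Drees (2000) | This paper |
|---|---|---|
| variance, $1/4<\nu<1/2$ | additional restriction on $l_n$ | only $l_n=o(k_n^{1/2})$ |
| variance, $\nu=1/2$ | $\mu>1/4$ and $l_n=o(\log^{3\mu}k_n)$ | $\mu>1/2$, or $\mu>0$ and $\log l_n=o(\log^{2\mu}k_n)$ (sharp) |
| higher moments | fourth moments of all increments; $\mu>1/4$ if $\nu=1/2$ | $L^2\log L$ moments of the counts; any $q$ with $q^2(x)/(x\log\log(1/x))\to\infty$ |

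Section 2 contains these results. Section 3 transfers the sufficient conditions to tail quantile functions, and Section 4 deals with stochastic difference equations. The proofs are given in Section 5.

## 2. Weights for uniform tail empirical processes.

Let $l_n\to\infty$ be integers and $\lambda_n:=l_nv_n$. Put
$$N_i(x):=\#\{(i-1)l_n<t\le il_n:\ 1-U_t\le v_nx\},\qquad \bar N_i(x):=N_i(x)-\lambda_nx,$$
and $N_i(x,y]:=N_i(y)-N_i(x)$. Fix a nondecreasing function $g:[0,\infty)\to[1,\infty)$. The inequalities below are required for some constant $C$, all large $n$ and all $0\le x\le y\le1$.

**(A1)** $n\beta(l_n)/l_n\to0$ and $\lambda_n=o(k_n^{1/2})$.

**(A2)** There is a function $r$ such that
$$\lambda_n^{-1}\operatorname{Cov}\big(N_2(x),\,N_1(y)+N_2(y)+N_3(y)\big)\longrightarrow r(x,y).$$

**(A3)** There are continuous functions $H_n$ with $0\le H_n(x)\le Cx$ such that
$$\operatorname{Var}N_1(x,y]\le\lambda_n\big(H_n(y)-H_n(x)\big),\qquad \lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_x\big(H_n(x+\delta)-H_n(x)\big)=0 .$$

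**(A4)** $E\big[\bar N_1(x)^2g(|\bar N_1(x)|)\big]\le C\lambda_nx$. If $g$ is bounded, then also $l_n=o(k_n^{1/2})$.

Conditions (C1) and (C3) of Drees (2000) imply (A1), (A3) with $H_n(x)=Cx$, and (A4) with $g\equiv1$. His condition (C3\*) gives the bound in (A4) with $g(s)=1+s^2$. His condition (C2) is (A2) without the two neighbouring blocks. We retain them because (A1) says nothing about adjacent blocks.

**Remark 1.** Suppose that $\lambda_n=O(1)$.

(i) Condition (A3) holds if $\operatorname{Var}N_1(x)\le C\lambda_nx$ and $\lambda_n^{-1}\operatorname{Var}N_1(x)$ converges pointwise to a continuous function. Take $H_n(x)=\lambda_n^{-1}EN_1(x)^2$ and use $N_1(x,y]^2\le N_1(y)^2-N_1(x)^2$. The functions $H_n$ are monotone, so they converge uniformly along any subsequence on which $\lambda_n$ converges. Monotonicity is put to similar use by Kulik, Soulier and Wintenberger (2019).

(ii) Call $g$ *doubling* if $g(2s)\le Kg(s)$ for some $K$ and all $s$. For such $g$, the moment bound in (A4) follows from
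$$\sup_n\sup_{0<u\le v_n}\sum_{d=1}^{l_n}g(d)\,P(U_{1+d}\ge1-u\mid U_1\ge1-u)<\infty.\tag{2.1}$$
Indeed, among $N$ exceedance times at least $N^2/8$ pairs $s\le t$ satisfy $t-s\ge\lfloor N/2\rfloor$. Hence $N^2g(N)$ is at most a constant times $\sum g(t-s)$, summed over all such pairs $s\le t$ of exceedance times. Now take expectations and use $|\bar N_1(x)|\le\max(N_1(x),\lambda_nx)$.

We first record the unweighted limit theorem. For $\lambda_n\to0$ it is a variant of results of Rootzén (2009) and Drees and Rootzén (2010).

**THEOREM 2.1.** *Under* (A1)–(A4), *$e_n\to e$ weakly in $D[0,1]$, where $e$ is a continuous centered Gaussian process with covariance function $r$.*

The general form of the second test is
$$J_n:=\int_{1/k_n}^{\min(1,\,l_n^2/k_n)}\frac{dx}{q^2(x)\,g(\sqrt{k_nx})}\longrightarrow0.\tag{Q2}$$

**THEOREM 2.2.** *Assume* (A1), (A3) *and* (A4), *and let the weight $q$ satisfy* (Q1) *and* (Q2). *Then*
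$$\lim_{\vartheta\downarrow0}\limsup_{n\to\infty}P\Big\{\sup_{0<x\le\vartheta}|e_n(x)|/q(x)>\varepsilon\Big\}=0\qquad\forall\,\varepsilon>0.\tag{2.2}$$
*Consequently* (1.1) *holds whenever $e_n$ converges weakly to a continuous process $e$, and in particular under* (A2).

Property (2.2) passes from $q$ to any function that dominates a multiple of $q$ near $0$. Thus Theorem 2.2, together with Corollary 2.1 below, upgrades the unweighted convergence in Drees (2000) to all the weights of his Theorems 2.2 and 2.3.

The next two results concern necessity.

**THEOREM 2.3.** *Assume* (A1)–(A4) *and $\lambda_n=O(1)$. If* (1.1) *holds for a weight $q$, then $q$ satisfies* (Q1).

**THEOREM 2.4.** *Let $v_n$, $l_n$ and $g$ be given. Suppose that each of the sequences $a_n=v_n$, $1/l_n$, $l_n/n$ satisfies $\sup_{n'\ge n}a_{n'}=O(a_n)$. If $g$ is bounded, assume $l_n=o(k_n^{1/2})$. Otherwise assume that $g$ is doubling and $\lambda_n=O(1)$.*

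*Let $q$ be a weight that satisfies* (Q1) *but not* (Q2). *Then there is a stationary β-mixing sequence of uniform random variables for which* (A1)–(A4) *hold, $e$ is a multiple of Brownian motion, and $e_n/q$ is not tight. This sequence also satisfies* (C2) *and* (C3) *of Drees* (2000).

Independent sequences belong to the class considered in Theorem 2.4, and for them (Q1) is necessary. So under the hypotheses of that theorem on $v_n$, $l_n$ and $g$, convergence (1.1) holds for all sequences satisfying (A1)–(A4) **if and only if** $q$ passes (Q1) and (Q2).

**COROLLARY 2.1.**

(i) *If $\int_1^\infty ds/(sg(s))<\infty$, then* (Q1) *implies* (Q2).

(ii) *Let $q^2(x)/(x\log\log(1/x))\to\infty$ as $x\downarrow0$. Then* (Q1) *holds. Moreover,* (Q2) *holds if $g(s)\ge\log s$, or if $\log l_n=O(\log\log k_n)$.*

(iii) *Let $g\equiv1$, $l_n=o(k_n^{1/2})$ and $q(x)=x^\nu|\log x|^\mu$ near $0$. Both tests are passed if $\nu<1/2$, or if $\nu=1/2$ and $\mu>1/2$. For $\nu=1/2$ and $0<\mu\le1/2$ they are passed if and only if $\log l_n=o(\log^{2\mu}k_n)$.*

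The power of the logarithm in (ii) cannot be lowered. Take $v_n\sim n^{-1/2}$, $l_n\sim n^{1/8}$, $g(s)=\log^a(e+s)$ with $0\le a<1$, and $\nu=1/2$. Then $J_n$ is of exact order $(\log n)^{1-a-2\mu}$, so Theorem 2.4 applies for $0<\mu\le(1-a)/2$. In particular, conditions (C1)–(C3) of Drees (2000) do not imply (1.1) even for $q(x)=(x|\log x|)^{1/2}$.

## 3. Tail empirical quantile functions.

Now let $k_n$ be integers and $v_n=k_n/n$. We assume (A1)–(A4) with $[0,1]$ replaced by $[0,1+\varepsilon_0]$ for some $\varepsilon_0>0$, and put $q(x)=q(1)$ for $x>1$. The uniform tail quantile function is
$$V_n(t):=v_n^{-1}\big(1-U_{n-[k_nt]:n}\big),\qquad t\in(0,1].$$

**THEOREM 3.1.** *Under these assumptions, for every weight satisfying* (Q1) *and* (Q2),
$$\sup_{t\in[1/(2k_n),1]}\frac{|k_n^{1/2}(V_n(t)-t)+e_n(t)|}{q(t)}\longrightarrow0\quad\text{in probability}.$$

Next let $X_i=F^{-1}(U_i)$, where $F$ lies in the domain of attraction of an extreme value distribution with index $\gamma$. Put $Q_n(t):=X_{n-[k_nt]:n}$ and $\psi_\gamma(t):=(t^{-\gamma}-1)/\gamma$, with $\psi_0(t)=-\log t$. For a suitable function $a>0$,
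$$R(s,t):=\frac{F^{-1}(1-st)-F^{-1}(1-s)}{a(s)}-\psi_\gamma(t)\longrightarrow0\qquad(s\downarrow0).$$

**THEOREM 3.2.** *In addition to the assumptions of Theorem* 3.1, *suppose that $q(2t)\le Kq(t)$, that $\omega(t):=t^{\gamma+1}/q(t)$ is monotone near $0$, and that*
$$k_n^{1/2}\sup_{0<t\le1+\varepsilon_0}\omega(t)|R(v_n,t)|\longrightarrow0.\tag{3.1}$$
*Let $D_n:=F^{-1}(1-v_n)$ if $\omega(0+)=0$. Otherwise $\gamma<-1/2$, and we let $D_n:=X_{n:n}+a(v_n)/\gamma$. Then*
$$\sup_{t\in(0,1]}\omega(t)\Big|k_n^{1/2}\Big(\frac{Q_n(t)-D_n}{a(v_n)}-\psi_\gamma(t)\Big)-t^{-(\gamma+1)}e_n(t)\Big|\longrightarrow0\quad\text{in probability}.$$

By (2.2) and Skorohod's theorem, $e_n$ may be replaced by $e$ for suitable versions. This is approximation (3.6) of Drees (2000), now for the larger class of weights.

## 4. Stochastic difference equations.

Let $(X_i)$ be a stationary solution of $X_i=A_iX_{i-1}+B_i$, where the $(A_i,B_i)$ are i.i.d., nonnegative and independent of the past. We assume:

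- $EA_1^\alpha=1$ for some $\alpha>0$, and $P\{A_1=1\}<1$;
- the marginal d.f. $F$ is continuous and $1-F(x)\sim cx^{-\alpha}$ for some $c>0$;
- $\beta(d)=O(\eta^d)$ for some $\eta\in(0,1)$.

This is the setting of Section 4 of Drees (2000), which includes squared ARCH(1) processes. Put $U_i=F(X_i)$ and $\Pi_d=A_1\cdots A_d$.

**COROLLARY 4.1.** *Let $k_n\to\infty$ and $k_n=O(n/\log^2n)$. Then* (A1)–(A4) *hold on $[0,2]$ with $g(s)=1+s$ and*
$$r(x,y)=\min(x,y)+\sum_{d=1}^\infty E\big[\min(x,y\Pi_d^\alpha)+\min(y,x\Pi_d^\alpha)\big].$$
*Convergence* (1.1) *holds for a weight $q$ if and only if $q$ satisfies* (Q1), *and Theorem* 3.1 *applies to every such weight.*

The covariance function is that of formula (4.6) in Drees (2000). The corollary removes the lower bound on the growth of $k_n$ imposed there.

## 5. Proofs.

We drop the index $n$ from $k,l,v,\lambda,H$ and always take $n$ large. The letter $K$ denotes constants that do not depend on $n$ or on the summation indices. Adding the identity to $H$ and enlarging $C$, we may assume $H(y)-H(x)\ge y-x$ and $C\ge1$. For $I=(x,y]$ write $H(I)=H(y)-H(x)$. Note that $n/l=k/\lambda\to\infty$.

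Put $Y_i:=k^{-1/2}\bar N_i$ and $M:=\lfloor n/l\rfloor$. Since the counts are nonnegative,
$$\sum_{i\le M}Y_i(x)-\frac{\lambda x}{\sqrt k}\le e_n(x)\le\sum_{i\le M+1}Y_i(x)+\frac{\lambda x}{\sqrt k}.\tag{5.1}$$

We use the coupling lemma of Berbee (1979): $m$ blocks separated by gaps of at least $l$ observations coincide with independent blocks of the same laws, outside an event of probability at most $m\beta(l)$. Split each sum in (5.1) into odd and even terms. By (A1), each of the four resulting sums equals, with probability tending to one, a process of the form
$$S=\sum_{i=1}^mY_i^*,\qquad m\le n/l,$$
where the $Y_i^*$ are independent copies of $Y_1$. We write $(N,Y)$ for a generic copy of $(N_1,Y_1)$. By (A3),
$$mEY(I)^2\le H(I).\tag{5.2}$$
For $I=(a,a']$ let $\|S\|_I:=\sup_{x\in I}|S(x)-S(a)|$.

The first lemma uses the adaptive truncation of Ossiander (1987). Her bracketing condition need not hold uniformly in $n$ here, because $\lambda$ may be unbounded. However, a count that exceeds twice its mean is controlled by its centered version, and this is enough.

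**LEMMA 5.1.** *If $H(I)\le\sigma^2$ and $2\lambda\sigma\le\sqrt k$, then $E\|S\|_I\le K\sigma$ with an absolute constant $K$.*

**PROOF.** Split $I=(a,a']$ into $2^j$ intervals of equal $H$-measure, which is at most $\delta_j:=\sigma^22^{-j}$. These partitions are nested. Let $I_j(x)$ be the interval containing $x$ and $\pi_j=\pi_j(x)$ its left endpoint. Put
$$a_j:=\big(\delta_j/(j+1)\big)^{1/2},\qquad\Delta_j:=k^{-1/2}N(I_j(x)),\qquad\tau:=\min\{j\ge0:\Delta_j>a_j\}.$$
Since $j+1\le2^j$, we have $E\Delta_j\le\lambda\delta_j/\sqrt k\le a_j/2$. For every $D$,
$$Y(a,x]=\sum_{j=1}^DY(\pi_{j-1},\pi_j]1_{\{\tau\ge j\}}+\sum_{j=0}^DY(\pi_j,x]1_{\{\tau=j\}}+Y(\pi_D,x]1_{\{\tau>D\}}.$$
We center each term and sum over the $m$ copies.

Bernstein's inequality gives the following bound [van der Vaart and Wellner (1996), Lemma 2.2.10]. For $2^j$ sums of independent centered variables bounded by $2a_{j-1}$, each sum having variance at most $4\delta_j$, the expected maximal modulus is at most $K(\delta_j(j+1))^{1/2}$.

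The $j$th term of the first sum depends on $x$ only through $I_j(x)$. It is bounded by $a_{j-1}$, and by (5.2) its second moment is at most $\delta_j/m$. So the bound applies to it.

The $j$th term of the second sum is bounded in modulus by $W:=\Delta_j1_{\{\tau=j\}}$, which also depends on $x$ only through $I_j(x)$. On $\{\tau=j\}$ we have $\Delta_j>2E\Delta_j$, so $W\le2|Y(I_j(x))|$. Hence
$$mEW^2\le4\delta_j,\qquad mEW\le4\delta_j/a_j=4(\delta_j(j+1))^{1/2}.$$
The centered sum of these terms is at most $|\sum_i(W_i-EW)|+2mEW$ in modulus. For $j\ge1$ we have $W\le a_{j-1}$, so the Bernstein bound applies again. For $j=0$ there is only one interval, and the expected contribution is at most $2mEW\le8\sigma$.

Finally, if $a_D<k^{-1/2}$, then $N(I_D(x))=0$ on $\{\tau>D\}$. The last term therefore contributes at most $2m\lambda\delta_D/\sqrt k$, which vanishes as $D\to\infty$. The claim follows from $\sum_j(\delta_j(j+1))^{1/2}\le K\sigma$. □

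The next bound is of Fuk–Nagaev type. Deriving such bounds from Talagrand's inequality is a known device; see Einmahl and Li (2008).

**LEMMA 5.2.** *In the situation of Lemma* 5.1, *let $b\ge2\lambda|I|/\sqrt k$, $t\ge1$ and $y>0$. Then, with an absolute constant $K_0$,*
$$P\big\{\|S\|_I>K_0(\sigma\sqrt t+bt+\sigma^2/b)+y\big\}\le e^{-t}+4y^{-2}\,mE\big[Y(I)^2;\,Y(I)>b/2\big].$$

**PROOF.** Let $\Delta:=k^{-1/2}N(I)$ and $W:=\Delta1_{\{\Delta>b\}}$. If $\Delta\le b$, then $\|Y\|_I\le b$. If $\Delta>b$, then $\|Y\|_I\le\Delta\le2Y(I)$. Thus
$$mEW^2\le4mE[Y(I)^2;Y(I)>b/2]\le4\sigma^2,\qquad mEW\le4\sigma^2/b .$$
Let $S'$ be the centered sum of the processes $Y_i^*1_{\{\Delta_i\le b\}}$. Then $\|S-S'\|_I\le\sum_iW_i+mEW$, so Lemma 5.1 yields $E\|S'\|_I\le K\sigma+8\sigma^2/b$.

The increments of the summands of $S'$ on $I$ are bounded by $2b$, and their variances add up to at most $\sigma^2$. Talagrand's inequality [Massart (2000), Theorem 4] therefore gives
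$$P\{\|S'\|_I>K(E\|S'\|_I+\sigma\sqrt t+bt)\}\le e^{-t}.$$
By Chebyshev's inequality, $P\{\sum_iW_i>mEW+y\}\le mEW^2/y^2$. Combining these bounds proves the lemma. □

For a weight $q$ we use the notation
$$x_j:=2^{-j},\qquad q_j:=q(x_{j+1}),\qquad\varphi_j:=q_j/\sqrt{x_j},\qquad z_j:=\sqrt{kx_j},\qquad h_n(s):=\frac{1_{\{s<l\}}}{g(s)}.$$
Then $J_n=\int_{1/k}^1h_n(\sqrt{kx})q^{-2}(x)\,dx$. Since $q$ is monotone, (Q1) is equivalent to
$$\sum_j\exp(-c\varphi_j^2)<\infty\qquad\forall\,c>0.\tag{5.3}$$
In particular, (Q1) implies $\varphi_j\to\infty$ and $x/q^2(x)\to0$ as $x\downarrow0$.

The sufficiency proof truncates clusters at size $z_j/\varphi_j$, while the counterexample needs clusters of size $z_j\varphi_j$. The following lemma shows that the difference does not matter.

**LEMMA 5.3.** *If $\varphi_j\to\infty$, there are numbers $\eta_p\to0$, depending only on $q$, such that for all large $p$ and all $n$*
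$$\sum_{j\ge p}\varphi_j^{-2}\big(h_n(z_j/\varphi_j)-h_n(z_j\varphi_j^2)\big)\le\eta_p .$$

**PROOF.** If $2^{a-1}\le\varphi_j<2^a$ with $a\in\mathbb N$, the $j$th term is at most $4^{1-a}(h_n(z_{j+2a})-h_n(z_{j-4a}))$. The function $h_n$ is nonincreasing with values in $[0,1]$. So the sum of these bounds over all $j\in\mathbb Z$ telescopes and is at most $6a4^{1-a}$. The series $\sum_a6a4^{1-a}$ converges, and the smallest value of $a$ that occurs for $j\ge p$ tends to infinity with $p$. □

**PROOF OF THEOREM 2.1.** Let $Z_i$ be a fixed finite linear combination of values of $Y_i$. Let $\Gamma$ be the corresponding quadratic form in $r$, and put $\Gamma_0:=\limsup(n/l)EZ_1^2<\infty$.

For $\eta>0$, condition (A4) gives
$$(n/l)E[Y(x)^2;|Y(x)|>\eta]\le Cxh_n(\eta\sqrt k)\longrightarrow0 .$$
This Lindeberg condition passes to finite linear combinations:
$$(n/l)E[Z_1^2;|Z_1|>\eta]\longrightarrow0.\tag{5.4}$$

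For $|i-j|\ge2$, couple $Z_j$ with a copy $Z_j^*$ that is independent of $Z_i$ and differs from $Z_j$ on an event $B$ with $P(B)\le\beta(l)$. Then
$$|EZ_iZ_j|\le E\big[|Z_i|\,|Z_j-Z_j^*|1_B\big]\le2\beta(l)+2E[Z_1^2;|Z_1|>1]=o(l/n).$$
By (A2), $(n/l)(EZ_1^2+2EZ_1Z_2)\to\Gamma$. Hence, for fixed $L\in\mathbb N$,
$$\limsup_{n\to\infty}\Big|\frac n{lL}\operatorname{Var}(Z_1+\dots+Z_L)-\Gamma\Big|\le\frac{2\Gamma_0}L.\tag{5.5}$$

The process $e_n$ differs from $\sum_{i\le M}Y_i$ by at most $k^{-1/2}(N_{M+1}(1)+\lambda)$, whose mean tends to $0$. Arrange the $M$ blocks in groups of $L$, separated by single blocks. The at most $L$ blocks left over are negligible.

After coupling, the groups are independent and satisfy the Lindeberg condition. By (5.5) their total variance is $\Gamma+O(1/L)+o(1)$. After a separate coupling, the separating blocks have total variance at most $\Gamma_0/L+o(1)$. Letting $n\to\infty$ and then $L\to\infty$ proves convergence of the finite-dimensional distributions.

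For tightness, divide $(0,1]$ into intervals $I$ of length $\delta$, and put $\sigma_I^2:=H(I)\ge\delta$. Apply Lemma 5.2 with $b=\sigma_I$, $t=\sigma_I^{-1/2}$ and $y=\varepsilon/2$. By (A3), for small $\delta$ and large $n$ we have $\sigma_I\le1$ and $3K_0\sigma_I^{1/2}\le\varepsilon/2$ for all $I$. Using (5.4), we obtain
$$P\Big\{\max_I\|S\|_I>\varepsilon\Big\}\le\sum_I\exp(-\sigma_I^{-1/2})+o(1)\le K\sum_I\sigma_I^4+o(1)\le KC\max_IH(I)+o(1).$$
By (A3) this vanishes as $n\to\infty$ and then $\delta\downarrow0$. Theorem 15.5 of Billingsley (1968) gives tightness and the continuity of the limit. □

**PROOF OF THEOREM 2.2.** The function $x/q(x)$ is bounded and $\lambda/\sqrt k\to0$. By (5.1), it therefore suffices to prove (2.2) with $S$ in place of $e_n$. As in Shao and Yu (1996) and Drees (2000), we treat each dyadic scale separately.

Fix $\varepsilon>0$. Choose first $A\ge2$ large and then $c>0$ small, so that
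$$K_0(\sqrt{Cc}+Ac+C/A)\le\varepsilon/2 .$$
Apply Lemma 5.2 to $I=(0,x_j]$ with
$$\sigma^2=Cx_j,\qquad b=Ax_j/q_j,\qquad t=c\varphi_j^2,\qquad y=\varepsilon q_j/2 .$$
Its hypotheses hold for all large $n$ and all $j\ge j_0$, because $q_j\le q(1)$ and $\varphi_j\to\infty$. The threshold in the lemma is then at most $\varepsilon q_j$.

The inequality $Y(I)>b/2$ implies $\bar N(x_j)>z_j/\varphi_j$. Also $\bar N\le l$. So (A4) gives
$$mE[Y(I)^2;Y(I)>b/2]\le Cx_jh_n(z_j/\varphi_j).$$
Since $q\ge q_j$ on $(x_{j+1},x_j]$, we conclude that
$$P\Big\{\sup_{x\in(x_{j+1},x_j]}\frac{|S(x)|}{q(x)}>\varepsilon\Big\}\le\exp(-c\varphi_j^2)+\frac{16C}{\varepsilon^2}\,\frac{h_n(z_j/\varphi_j)}{\varphi_j^2}.\tag{5.6}$$

On $(x_{j+2},x_{j+1}]$ we have $q\le q_j$ and $\sqrt{kx}\le z_j$. Hence, if $\varphi_j\ge1$,
$$\varphi_j^{-2}h_n(z_j\varphi_j^2)\le4\int_{x_{j+2}}^{x_{j+1}}h_n(\sqrt{kx})\,q^{-2}(x)\,dx .$$
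For $kx_j\ge4$ the range of integration lies in $[1/k,1]$. Fix $\delta\in(0,1)$. The number of indices $j$ with $\delta\le kx_j<4$ is bounded in $n$, and for them $\varphi_j^{-2}\to0$ as $n\to\infty$. Lemma 5.3 now yields, for large $p$,
$$\sum_{j\ge p,\;kx_j\ge\delta}\varphi_j^{-2}h_n(z_j/\varphi_j)\le\eta_p+4J_n+o(1).\tag{5.7}$$

It remains to consider $x\le\delta/k$. With probability at least $1-\delta$, none of the $m$ blocks has a count in $(0,\delta/k]$. On this event $|S(x)|\le\sqrt k\,x\le\sqrt x=o(q(x))$, uniformly for such $x$.

Combining this with (5.6), (5.7) and (Q2), we get
$$\limsup_{n\to\infty}P\Big\{\sup_{x\le x_p}\frac{|S(x)|}{q(x)}>\varepsilon\Big\}\le\delta+\sum_{j\ge p}\exp(-c\varphi_j^2)+\frac{16C}{\varepsilon^2}\eta_p .$$
By (5.3), letting $\delta\downarrow0$ and $p\to\infty$ proves (2.2).

Now suppose that $e_n\to e$ with $e$ continuous. Then (2.2) and the convergence of the finite-dimensional distributions show that $e(x)/q(x)\to0$ a.s. as $x\downarrow0$. Moreover, $1_{[\vartheta,1]}e_n/q\to1_{[\vartheta,1]}e/q$ weakly for every $\vartheta>0$. Thus (1.1) follows from Theorem 4.2 of Billingsley (1968). □

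**PROOF OF THEOREM 2.3.** We first show that there is $y_0>0$ such that
$$E\big(e(y)/\sqrt y-e(x)/\sqrt x\big)^2\ge1/(20C)\qquad\text{for }y\le y_0,\ 0<x\le y/(10C).\tag{5.8}$$
Fix an integer $L\ge320C^2$, and choose $y_0$ with $L\lambda y_0\le1/(40C)$ for all $n$. Put $T:=N_1+\dots+N_L$.

The covariance estimate preceding (5.5) gives $\operatorname{Var}T(y)\le3CL\lambda y+o(\lambda)$. Hence eventually $ET(y)^2\le5CL\lambda y$. By the Cauchy–Schwarz inequality, $P\{T(y)>0\}\ge L\lambda y/(5C)$. On the other hand, $P\{T(x)>0\}\le L\lambda x\le L\lambda y/(10C)$.

The variable $\Theta:=T(y)/\sqrt y-T(x)/\sqrt x$ is at least $y^{-1/2}$ on $\{T(y)>0=T(x)\}$. Thus $E\Theta^2\ge L\lambda/(10C)$, while $(E\Theta)^2\le(L\lambda)^2y$. It follows that
$$\operatorname{Var}\Theta/(L\lambda)\ge3/(40C).$$
Apply (5.5) to $Z_i=Y_i(y)/\sqrt y-Y_i(x)/\sqrt x$, for which $\Gamma_0\le4C$. This proves (5.8).

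Let $G_j:=e(x_{j+1})/\sqrt{x_{j+1}}$. If (1.1) holds, then $G_j/\varphi_j\to0$ a.s. The supremum of an a.s. bounded Gaussian sequence is integrable. By dominated convergence,
$$\epsilon_p:=E\sup_{j\ge p}|G_j|/\varphi_j\longrightarrow0 .$$

Choose an integer $d$ with $2^d\ge10C$. Any set of $m$ indices contains at least $m/d$ indices at mutual distance at least $d$. Sudakov's inequality [Ledoux and Talagrand (1991), Theorem 3.18] states that $m'$ centered jointly Gaussian variables at mutual $L^2$-distance at least $\delta$ have expected maximum at least $\delta(\log m')^{1/2}/K$. Apply it to finite subsets of $\{G_j:j\ge p,\ \varphi_j\le t\}$, whose expected maximum is at most $t\epsilon_p$. By (5.8), for large $p$,
$$\#\{j\ge p:\varphi_j\le t\}\le d\exp(Kt^2\epsilon_p^2)\qquad\forall\,t>0 .$$
Therefore
$$\sum_{j\ge p}e^{-c\varphi_j^2}=\int_0^\infty2cte^{-ct^2}\,\#\{j\ge p:\varphi_j\le t\}\,dt$$
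is finite as soon as $K\epsilon_p^2<c$. This is (5.3). □

**PROOF OF THEOREM 2.4.**

*Step 1: choice of scales.* Let $0<c<1/2$ be such that $\limsup J_n>2c$. For fixed $p$ we have $h_n(z_p)\to0$, so the range $[x_p,1]$ contributes $o(1)$ to $J_n$. If $\varphi_j\ge2$, the range $(x_{j+1},x_j]$ contributes at most $\varphi_j^{-2}h_n(z_j/\varphi_j)$. By Lemma 5.3, for large $p$,
$$J_n\le o(1)+\eta_p+\sum_{j\ge p,\;z_j\ge1}\varphi_j^{-2}h_n(z_j\varphi_j^2).$$

We can therefore choose integers $n_1<n_2<\cdots$ with $v_{n_{p+1}}\le1/(4n_p)$, and finite sets $\mathcal J_p\subset\{j\ge p\}$, with the following properties. For $n=n_p$ and $j\in\mathcal J_p$,
$$z_j\ge1,\qquad\varphi_j\ge2^{p+1},\qquad z_j\varphi_j^2<l_{n_p},$$
and $\sum_{j\in\mathcal J_p}\varphi_j^{-2}/g(z_j\varphi_j^2)\ge c$.

Put $L_{p,j}:=\lceil z_j\varphi_j\rceil$ and $b_{p,j}:=\varphi_j^{-2}/g(L_{p,j})$. Then $L_{p,j}\le z_j\varphi_j^2$ and $b_{p,j}\le1/16$. After discarding some indices we have
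$$2^{p+1}\le L_{p,j}\le2z_j\varphi_j\le2^{-p}l_{n_p},\qquad c\le\sum_{j\in\mathcal J_p}b_{p,j}\le1.\tag{5.9}$$
The intervals $B_{p,j}:=(v_{n_p}x_{j+2},\,v_{n_p}x_{j+1}]$ have length $z_j^2/(4n_p)$ and lie in $(1/(4n_p),\,2^{-p}v_{n_p}]$. They are pairwise disjoint.

*Step 2: the sequence.* We use a shock model in the manner of Marshall and Olkin (1967). Let $\kappa:=1/g(\infty)\in[0,1]$. For $w\in(0,1)$ define
$$(L(w),\rho(w)):=\begin{cases}(L_{p,j},\,1/g(L_{p,j})),&w\in B_{p,j},\\(2,\kappa),&\text{otherwise},\end{cases}\qquad\pi(w):=\frac{\rho(w)}{L(w)-1}\le1 .$$
Then $\rho(w)\to\kappa$ as $w\downarrow0$.

At each time $t\in\mathbb Z$, shocks with levels $w\in(0,1)$ arise according to independent Poisson processes of two types:

- *short* shocks have intensity $(1-\pi(w))\,dw/(1-w)$ and cover the time $t$ only;
- *long* shocks have intensity $\pi(w)L(w)^{-1}dw/(1-w)$ and cover $t,\dots,t+L(w)-1$.

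Let $W_i$ be the lowest level of a shock covering $i$, and set $U_i:=1-W_i$. The shocks covering $i$ have intensity $dw/(1-w)$, so $P\{W_i>w\}=1-w$. Thus $(U_i)$ is stationary with uniform marginals.

For $d\ge1$, the mean number of shocks of level at most $w$ that cover both $0$ and $d$ is
$$c_d(w)=\int_0^w\pi(u)\frac{(L(u)-d)_+}{L(u)}\frac{du}{1-u},\qquad\text{and}\qquad\sum_{d\ge1}c_d(w)=\frac12\int_0^w\frac{\rho(u)\,du}{1-u}.$$
Consequently,
$$\operatorname{Cov}\big(1_{\{W_0\le a\}},1_{\{W_d\le b\}}\big)=(1-a)(1-b)\big(e^{c_d(\min(a,b))}-1\big).\tag{5.10}$$

*Step 3: mixing.* Fix $\delta>0$. For large $n$,
$$L_{p,j}>\delta l_n\quad\Longrightarrow\quad n_p>n.\tag{5.11}$$
Indeed, $n_p\le n$ implies $L_{p,j}\le K2^{-p}l_n$. This is at most $\delta l_n$ except for finitely many $p$, and for those we use $l_n\to\infty$.

The families $(W_i)_{i\le0}$ and $(W_i)_{i>d}$ share only the shocks that cover both $0$ and $d+1$. Replacing these shocks by an independent copy in the second family shows that $\beta(d)\le2c_{d+1}(1)$. On $B_{p,j}$ we have $\pi\le2/(L_{p,j}g(L_{p,j}))$, and $z_j^2\le L_{p,j}^2\varphi_j^{-2}$. So (5.9) and (5.11) give
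$$c_{l_n+1}(1)\le\sum_{L_{p,j}>l_n}\frac{L_{p,j}b_{p,j}}{n_p}\le\sum_{n_p>n}2^{-p}\frac{l_{n_p}}{n_p}=o(l_n/n).$$
Hence the sequence is β-mixing and (A1) holds.

*Step 4: moments.* By (5.11) and the assumption on $v_n$, the set $\{w:L(w)>\delta l_n\}$ has measure $o(v_n)$. Therefore
$$\sum_{d>\delta l}c_d(v)=o(v)\quad\forall\,\delta>0,\qquad2\sum_{d\ge1}c_d(vx)=(\kappa+o(1))vx .$$
The normalized covariances in (A2), and in (C2) of Drees (2000), are sums over the lag of $v^{-1}$ times the lagged covariances. The coefficients lie in $[0,1]$ and are at least $1-\delta$ at lags up to $\delta l$. By (5.10), both converge to $(1+\kappa)\min(x,y)$.

For $a<b\le1/2$, formula (5.10) shows that the covariance of $1_{\{a<W_0\le b\}}$ and $1_{\{a<W_d\le b\}}$ equals
$$(e^{c_d(a)}-1)(b-a)^2+(1-b)^2\big(e^{c_d(b)}-e^{c_d(a)}\big).$$
This is nonnegative and at most $2c_d(a)(b-a)^2+2(c_d(b)-c_d(a))$. Summing over $d$ gives $\operatorname{Var}N_1(x,y]\le6\lambda(y-x)$. This is (C3). It implies (A3), and it implies (A4) if $g$ is bounded.

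Let $g$ be unbounded, and put $G(s):=s^2g(s)$. Since $g$ is doubling, $G(ms)\le Km^\theta G(s)$ for some $\theta$ and all $m\in\mathbb N$. The number $\mathcal M$ of shocks of level at most $vx$ that meet the first block is Poisson with mean at most $2\lambda=O(1)$. If these shocks cover $s_1,\dots,s_{\mathcal M}$ times in the block, then
$$G(N_1(x))\le K\mathcal M^\theta\sum_iG(s_i).$$
By Mecke's formula for Poisson processes,
$$EG(N_1(x))\le KE(1+\mathcal M)^\theta\int_0^{vx}\Big(lG(1)+(l+L-1)\frac\pi LG(\min(L,l))\Big)\frac{du}{1-u}.$$
We have $(l+L-1)\min(L,l)\le2lL$ and $\pi Lg(L)\le2\rho g(L)\le2$. So the right-hand side is at most $K\lambda x$. As $|\bar N_1(x)|\le\max(N_1(x),\lambda x)$, condition (A4) follows.

*Step 5: failure of tightness.* Let $n=n_p$. Consider the long shocks that start in $\{1,\dots,\lfloor n/2\rfloor\}$ and have a level in $\bigcup_{j\in\mathcal J_p}B_{p,j}$. For large $p$ they cover only times in $\{1,\dots,n\}$. By (5.9), their number is Poisson with mean between $c/48$ and $1/2$.

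Given such a shock, each time it covers is also covered by a shock of lower level with probability at most $v$. By Markov's inequality and Mecke's formula, the expected number of these shocks that are undercut at more than half of their times is at most $v$.

So with probability at least $1-e^{-c/48}-v$, there are $j\in\mathcal J_p$ and $w\in B_{p,j}$ such that at least $L_{p,j}/2$ of $W_1,\dots,W_n$ equal $w$. Then $e_n$ has a jump at $w/v\le x_{j+1}$ of height at least
$$L_{p,j}/(2\sqrt k)\ge q_j/2 .$$
Since $q\le q_j$ on $(0,x_{j+1}]$, it follows that
$$\liminf_{p\to\infty}P\Big\{\sup_{0<x\le2^{-p}}|e_{n_p}(x)|/q(x)\ge1/4\Big\}\ge1-e^{-c/48}>0 .$$
The processes $e_n/q$ vanish at $0$, so they cannot be tight in $D[0,1]$. □

**PROOF OF COROLLARY 2.1.** Put $\chi(x):=x/q^2(x)$. Under (Q1) this function is bounded and tends to $0$ at the origin.

(i) We have $J_n\le2\int_1^{\sqrt k}\chi(s^2/k)\,ds/(sg(s))$, which tends to $0$ by dominated convergence.

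(ii) Here $\varphi_j^2/\log j\to\infty$, which gives (5.3). Let $T=\log k$, and note that $\chi(e^{-u})=o(1/\log u)$. If $g(s)\ge\log s$, then
$$J_n\le\int_0^T\frac{\chi(e^{-u})\,du}{\max(1,(T-u)/2)}\le\frac4T\int_0^{T/2}\chi(e^{-u})\,du+o(1/\log T)\,O(\log T)\longrightarrow0 .$$
If $\log l=O(\log T)$, then $J_n\le2\log l\cdot\sup_{x\le l^2/k}\chi(x)\to0$.

(iii) In all the cases listed, (Q1) holds by (ii). If $\nu<1/2$, or $\nu=1/2$ and $\mu>1/2$, then $q^{-2}$ is integrable, and $l^2/k\to0$ gives (Q2). In the remaining case $J_n=\int_{T-2\log l}^Tu^{-2\mu}du$. This lies between $2T^{-2\mu}\log l$ and $2(T-2\log l)^{-2\mu}\log l$, and the assertion follows because $2\mu\le1$. □

**PROOF OF THEOREM 3.1.** The inversion follows the plan of Section 3 of Drees (2000). Let $E_n(x):=x+k^{-1/2}e_n(x)$, so that $V_n(t)=\inf\{x:E_n(x)>t\}$. Put $t_n:=1/(2k)$.

Theorem 2.1, applied with $(1+\varepsilon_0)v_n$, gives $e_n\to e$ in $D[0,1+\varepsilon_0]$. In particular $V_n(1)\le1+\varepsilon_0$ with probability tending to one.

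By Lemma 5.1 and Markov's inequality, $P\{\|S\|_{(0,x_j]}>\sqrt k\,x_j/32\}\le K/z_j$. Sum this over the $j$ with $kx_j\ge A\ge1$ and use (5.1). With probability at least $1-KA^{-1/2}-o(1)$,
$$x/2\le E_n(x)\le3x/2\qquad\text{for all }x\in[A/k,1].$$
Also $E_n(\delta/k)=0$ with probability at least $1-\delta$, for $\delta\in(0,1)$.

On the intersection of these events, $V_n(t)\le\max(3t,A/k)$ for $t\le1/3$. If $V_n(t)\le1$, then moreover $t<\frac32\max(V_n(t),A/k)\le\frac{3A}{2\delta}V_n(t)$. Hence
$$\sup_{t\in[t_n,1]}\big(V_n(t)/t+t/V_n(t)\big)=O_P(1).\tag{5.12}$$

From $E_n(V_n(t)-)\le t<E_n(V_n(t))$ we obtain
$$-e_n(V_n(t))<\sqrt k\,(V_n(t)-t)\le-e_n(V_n(t)-).\tag{5.13}$$
So $V_n(t)-t\to0$ uniformly in probability. By the asymptotic equicontinuity of $e_n$, the same holds for $\sqrt k(V_n(t)-t)+e_n(t)$. This settles the range $t\ge\vartheta$ for every fixed $\vartheta>0$.

Let $\Lambda\ge1$ and $\vartheta\le1/\Lambda$. If $V_n(t)\le\Lambda t$ on $[t_n,1]$, then (5.13) gives
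$$\sup_{t\in[t_n,\vartheta]}\frac{\sqrt k\,|V_n(t)-t|}{q(t)}\le\sup_{x\le\Lambda\vartheta}\frac{|e_n(x)|}{q(x/\Lambda)}.$$
The weight $q(\cdot/\Lambda)$ satisfies (Q1). It also satisfies (Q2), because its integral is at most $\Lambda J_n+\Lambda\int_{1/(\Lambda k)}^{1/k}q^{-2}(x)\,dx$, which tends to $0$. Applying (2.2) to $q$ and to $q(\cdot/\Lambda)$, and using (5.12), completes the proof. □

**PROOF OF THEOREM 3.2.** We have
$$\frac{Q_n(t)-F^{-1}(1-v)}{a(v)}=\psi_\gamma(V_n(t))+R(v,V_n(t)).$$
By (5.12) and the doubling property of $q$, $\omega(t)/\omega(V_n(t))=O_P(1)$ uniformly on $[t_n,1]$. So (3.1) disposes of the term involving $R$ on this range. For some $\zeta$ between $t$ and $V_n(t)$,
$$\sqrt k\,t^{\gamma+1}\big(\psi_\gamma(V_n(t))-\psi_\gamma(t)\big)=-\sqrt k\,(V_n(t)-t)\,(\zeta/t)^{-\gamma-1}.$$
The last factor is $O_P(1)$ uniformly on $[t_n,1]$, and it tends to $1$ uniformly on each $[\vartheta,1]$. Theorem 3.1 and (2.2) now give the assertion on $[t_n,1]$ with the centering $F^{-1}(1-v)$.

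On $(0,t_n]$ the function $Q_n$ is constant, and $e_n/q\to0$ uniformly in probability.

Suppose that $\omega(0+)=0$. Then $\omega(t)\le K\omega(s)$ for $t\le s$. The assertion on $(0,t_n]$ follows from the assertion at $t_n$ and from
$$\sqrt k\,\omega(t)\big(\psi_\gamma(t)-\psi_\gamma(t_n)\big)=\sqrt k\,\omega(t)\int_t^{t_n}s^{-\gamma-1}ds\le K\sqrt k\int_0^{t_n}\frac{ds}{q(s)}\longrightarrow0 .$$

Otherwise $\gamma<-1/2$, since $\sqrt t=o(q(t))$, and $\omega(t)\le K\omega(t_n)$ for $t\ge t_n$. With $V^*:=V_n(t_n)$,
$$\big(D_n-F^{-1}(1-v)\big)/a(v)=(V^*)^{-\gamma}/\gamma+R(v,V^*).$$
Multiplied by $\sqrt k\,\omega(t_n)$, this is $O_P(\sqrt k\,t_n/q(t_n))+o_P(1)=o_P(1)$. So the centering may be changed to $D_n$ on $[t_n,1]$. For $t<t_n$ we have $(Q_n(t)-D_n)/a(v)-\psi_\gamma(t)=-t^{-\gamma}/\gamma$, and $\sqrt k\,t/q(t)\to0$ uniformly on this range. □

**PROOF OF COROLLARY 4.1.** Take $l_n=\lceil\log n/|\log\eta|\rceil$. Then (A1) holds, $l^2v=O(1)$ and $\lambda\to0$.

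We use the decomposition from the proof of Lemma 4.1 of Drees (2000). Write $X_d=\Pi_dX_0+\tilde X_d$, where $0\le\tilde X_d\le X_d$ and $(\Pi_d,\tilde X_d)$ is independent of $X_0$. Put $\varrho:=EA_1^{\alpha/2}<1$ and $\bar F:=1-F$. For large $u$, Markov's inequality gives
$$\begin{aligned}P\{X_0>u,X_d>u\}&\le\bar F(u)\bar F(u/2)+\varrho^d(2/u)^{\alpha/2}E[X_0^{\alpha/2};X_0>u]\\&\le K\bar F(u)\big(\bar F(u)+\varrho^d\big).\end{aligned}\tag{5.14}$$
Hence (2.1) holds with $g(s)=1+s$, also for levels up to $2v_n$. This proves (A4), and with it $\operatorname{Var}N_1(x)\le C\lambda x$.

Conditioning on $(\Pi_d,\tilde X_d)$ and using dominated convergence, we obtain
$$v^{-1}P\{1-U_0\le vx,\ 1-U_d\le vy\}\longrightarrow E\min(x,y\Pi_d^\alpha).$$
By (5.14), the covariances at lag $d$, divided by $v$, are bounded by $K(v+\varrho^d)$. Since $lv\to0$, we may sum over the lags. This gives (A2), and also $\lambda^{-1}\operatorname{Var}N_1(x)\to r(x,x)=x\,r(1,1)$. So (A3) follows from Remark 1(i).

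The remaining assertions follow from Corollary 2.1(i) and Theorems 2.2, 2.3 and 3.1. □

## REFERENCES

BERBEE, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

BILLINGSLEY, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

CHIBISOV, D. M. (1964). Some theorems on the limiting behaviour of an empirical distribution function. *Trudy Mat. Inst. Steklov.* **71** 104–112.

CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

DEDECKER, J., KROLL, M., MERLEVÈDE, F. and WENDLER, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

DREES, H. (2000). Weighted approximations of tail processes for β-mixing random variables. *Ann. Appl. Probab.* **10** 1274–1301.

DREES, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli* **9** 617–657.

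DREES, H. and ROOTZÉN, H. (2010). Limit theorems for empirical processes of cluster functionals. *Ann. Statist.* **38** 2145–2186.

EINMAHL, J. H. J. (1992). Limit theorems for tail processes with application to intermediate quantile estimation. *J. Statist. Plann. Inference* **32** 137–145.

EINMAHL, U. and LI, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360** 6677–6693.

JENNESSEN, T. and BÜCHER, A. (2024). Weighted weak convergence of the sequential tail empirical process for heteroscedastic time series with an application to extreme value index estimation. *Extremes* **27** 163–184.

KULIK, R., SOULIER, P. and WINTENBERGER, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. *Stochastic Process. Appl.* **129** 4209–4238.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

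MARSHALL, A. W. and OLKIN, I. (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.* **62** 30–44.

MASSART, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

O'REILLY, N. E. (1974). On the weak convergence of empirical processes in sup-norm metrics. *Ann. Probab.* **2** 642–651.

OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

ROOTZÉN, H. (2009). Weak convergence of the tail empirical process for dependent sequences. *Stochastic Process. Appl.* **119** 468–490.

SHAO, Q.-M. and YU, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* **24** 2098–2127.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
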